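# An Optimal Parallel Speedup in Finding Nash Equilibria of Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantum zero-sum game, two players send $d$-qubit states to a referee, whose measurement decides their payoffs. Vasconcelos, Vlatakis-Gkaragkounis, Mertikopoulos, Piliouras and Jordan showed that the Optimistic Matrix Multiplicative Weights Update (OMMWU) finds an $\epsilon$-Nash equilibrium in $O(d/\epsilon)$ iterations of one gradient call each. We study randomized algorithms that may make $B\ge1$ parallel calls per iteration. We introduce the Sketched Matrix Multiplicative Weights Update (SMMWU), which needs $O\big(d/(\epsilon\log(B/\epsilon))\big)$ iterations. For any fixed $\gamma>0$, batches of size $2^{\gamma d}$ therefore give a dimension-free bound of $O(1/\epsilon)$. We also prove that, for small $\epsilon$ and $d\ge C\log(B/\epsilon)$, every randomized algorithm needs $\Omega\big(d/(\epsilon\log(dB/\epsilon))\big)$ iterations. In this range the bounds agree up to a constant factor whenever $B/\epsilon\ge d^{\Omega(1)}$.

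## 1 Introduction

### 1.1 Motivation

Zero-sum games are the basic tractable case of equilibrium computation. Their quantum version replaces probability vectors by density matrices and the payoff table by an observable. It describes one-turn quantum refereed games, and a parallel algorithm for it places the class QRG(1) in PSPACE [1].

Iterative methods see such a game only through payoff gradients. Gradients whose arguments are known in advance can be evaluated simultaneously, so the sequential cost of a method is its number of adaptive iterations. This paper studies how that number depends on the accuracy, the number of qubits, and the available parallelism.

### 1.2 Prior Work

Jain and Watrous [1] obtained $O(d/\epsilon^2)$ iterations with matrix multiplicative weights. Building on mirror prox [3] and optimistic mirror descent [4], Vasconcelos et al. [2] reduced this to $O(d/\epsilon)$. They conjectured that $1/\epsilon$ is tight for their family of methods. Su, Vlatakis-Gkaragkounis and Xiong confirmed this for the uniformly averaged output [5], by an argument specific to that output rule. They also obtained linear convergence, with game-dependent constants, when a full-rank equilibrium exists [6].

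More is known for classical matrix games. Karmarkar, O'Carroll and Sidford [7, 8] solve them with $\tilde O(\epsilon^{-2/3})$ gradient calls. Up to logarithms, this matches the deterministic lower bound of Kornowski and Shamir [9] and the randomized one of Wu and Fang [10]. In Euclidean geometry, there are deterministic lower bounds for bilinear saddle-point problems [11] and randomized ones for linear systems [12]. These results do not address the factor $d$ in the quantum bound. This leads to our question:

> **How far below $d/\epsilon$ can the number of iterations be pushed with randomness and parallel gradient calls?**

### 1.3 Our Contributions and Methodology

Throughout, an *iteration* is a batch of at most $B$ gradient calls, all chosen before any of them is answered. We give *a)* a faster algorithm, SMMWU, and *b)* a lower bound against all algorithms. One consequence is that the dimension can be removed from the rate of [2].

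**Corollary 1 (Dimension-Free Iteration Complexity).** *For $0<\gamma\le1$ and $B=\lceil2^{\gamma d}\rceil$, SMMWU finds an $\epsilon$-Nash equilibrium in $O(1/(\gamma\epsilon))$ expected iterations.*

For comparison, reading off the game by querying a basis takes $4^d$ calls.

**Methodology.** OMMWU predicts the next gradient by the previous one. SMMWU instead predicts it from a model of the payoff observable, fitted to a random sketch taken at the current states. This allows a step size of order $\log(B/\epsilon)$.

**Theorem 1 (Main Result).** *Let $0<\epsilon\le1/2$ and $1\le B\le4^d$. On every game with $d$ qubits per player, SMMWU returns an $\epsilon$-Nash equilibrium with probability one. Its expected number of iterations is*
$$O\!\left(\frac{d}{\epsilon\,\log(B/\epsilon)}\right).$$

**Theorem 2 (Randomized Lower Bound).** *There is an absolute constant $C$ such that the following holds for $0<\epsilon\le10^{-6}$, $B\ge1$ and $d\ge C\log(B/\epsilon)$. Any randomized algorithm that finds an $\epsilon$-Nash equilibrium of every such game with probability at least $2/3$ needs*
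$$\Omega\!\left(\frac{d}{\epsilon\,\log(dB/\epsilon)}\right)$$
*iterations in the worst case.*

By Markov's inequality, SMMWU succeeds with probability at least $2/3$ within three times the bound of Theorem 1. Hence, in the range of Theorem 2, the randomized iteration complexity is $\Theta\big(d/(\epsilon\log(B/\epsilon))\big)$ whenever $B/\epsilon\ge d^{\Omega(1)}$. This includes single-call algorithms at inverse-polynomial accuracy.

These are oracle bounds in exact arithmetic, and the constants are not optimized. SMMWU solves explicit convex problems between calls, and for large $B$ it makes more calls in total than OMMWU. We claim no gain in running time.

**Proof Insights.** We take from [7, 8] the idea of running mirror prox against a model, testing each step, and exploiting a local Frobenius bound. Two obstacles arise here. The Frobenius bound controls only some quantum directions, and our long steps leave the region where a local norm describes the relative entropy. We handle both by splitting the difference of two states into three parts, in the spirit of the quantum substate theorem [13]. The result is a global bound on the prediction error (Lemma 3). The sketch itself is the randomized range finder of [14], and unequal extrapolation and update steps appear in [15].

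For Theorem 2, we hide a classical key at the end of a chain of $\Theta(1/\epsilon)$ random rotations. This is a linear analogue of the permutation chains used in depth lower bounds [16]. We nest many such games and add a small Gaussian perturbation, which conceals each level until the previous key has been found. Our treatment of the perturbation follows the conditioning method of [17].

**Future Work.** A gap remains when $B/\epsilon=d^{o(1)}$, and we expect the upper bound to be the right one.

**Conjecture 1.** *Theorem 2 holds with $\log(B/\epsilon)$ in place of $\log(dB/\epsilon)$.*

### 1.4 Paper Organization

Section 2 fixes notation. Section 3 describes SMMWU, Section 4 proves Theorem 1, and Section 5 proves Theorem 2. Section 6 lists open problems. Two lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Quantum Zero-Sum Games

We write $\|\cdot\|_p$ for Schatten norms, so $\|\cdot\|_2$ is the Frobenius norm, and $|\cdot|$ for Euclidean length. Logarithms are natural unless marked otherwise.

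Alice and Bob choose $d$-qubit density matrices $\alpha$ and $\beta$. The set of such pairs is $\mathcal C$. For a Hermitian $M$ on the joint system and arbitrary matrices $x,y$, put $M(x,y)=\mathrm{Tr}[M(x\otimes y)]$. Then
$$|M(x,y)|\le\|M\|_\infty\|x\|_1\|y\|_1,\qquad M(x^\dagger,y^\dagger)=\overline{M(x,y)}.\tag{1}$$

A game is a Hermitian $U$ with $\|U\|_\infty\le1$. These are exactly the payoff observables of measurements with utilities in $[-1,1]$, which is the setting of [2]. Alice maximizes $U(\alpha,\beta)$ and Bob minimizes it.

### 2.2 Quantum Nash Equilibria

Define the linear operator
$$\mathcal F_M(\alpha,\beta)=\big(\mathrm{Tr}_{\rm Bob}[M(I\otimes\beta)],\,-\mathrm{Tr}_{\rm Alice}[M(\alpha\otimes I)]\big),\qquad \mathcal F=\mathcal F_U.$$
A gradient call at $\Psi\in\mathcal C$ returns $\mathcal F(\Psi)$. With the trace inner product on pairs,
$$\langle\mathcal F_M(\alpha,\beta),(\alpha',\beta')\rangle=M(\alpha',\beta)-M(\alpha,\beta').\tag{2}$$
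In particular, $\langle\mathcal F_M(X),X\rangle=0$ for every Hermitian pair $X$.

The duality gap of $\Psi=(\alpha,\beta)$ is
$$\mathcal{DG}(\Psi)=\max_{\alpha'}U(\alpha',\beta)-\min_{\beta'}U(\alpha,\beta')=\max_{Z\in\mathcal C}\langle\mathcal F(\Psi),Z\rangle\ge0.$$
We call $\Psi$ an $\epsilon$-Nash equilibrium if $\mathcal{DG}(\Psi)\le\epsilon$.

### 2.3 Relative Entropy & Proximal Steps

Let $D(\alpha\|\sigma)=\mathrm{Tr}[\alpha(\log\alpha-\log\sigma)]$. For pairs, $D$ is the sum over the two players, and $\mathrm{dist}$ is the larger of the two trace-norm distances. Pinsker's inequality gives $\mathrm{dist}(\Psi,\Phi)\le\sqrt{2D(\Psi\|\Phi)}$.

For a positive definite $\Phi\in\mathcal C$ and a Hermitian pair $G$, define componentwise
$$\mathrm{Prox}(\Phi,G)=\frac{\exp(\log\Phi+G)}{\mathrm{Tr}\exp(\log\Phi+G)}.$$
If $\Psi=\mathrm{Prox}(\Phi,G)$, taking logarithms gives the three-point identity
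$$\langle G,Z-\Psi\rangle=D(Z\|\Phi)-D(Z\|\Psi)-D(\Psi\|\Phi)\qquad(Z\in\mathcal C).\tag{3}$$

### 2.4 Matrix & Probability Inequalities

**Fact 1** (see [18]). For positive semidefinite $\sigma,\sigma'$ and $p\ge1$, we have $\|\sigma^{1/p}-\sigma'^{1/p}\|_p\le\|\sigma-\sigma'\|_1^{1/p}$.

**Fact 2.** Let $\xi$ be uniform on the unit sphere of $\mathbb R^p$. For $|x|\le1$, the standard cap bound is $\Pr[|\langle\xi,x\rangle|>\lambda]\le2e^{-p\lambda^2/2}$. For $w\le p-4$, the first $w$ coordinates of $\xi$ are within total variation distance $2(w+3)/(p-w-3)$ of $\mathcal N(0,I_w/p)$ [19].

**Fact 3.** If $0\preceq\Sigma\preceq I$, then $\mathcal N(\mu,\Sigma)$ is within total variation distance $|\mu|+\mathrm{Tr}(I-\Sigma)$ of $\mathcal N(0,I)$.

To see Fact 3, assume that $\Sigma$ is invertible, since the bound is otherwise trivial. The density of $\mathcal N(\mu,I)$ is at least $\sqrt{\det\Sigma}$ times that of $\mathcal N(\mu,\Sigma)$, and $\sqrt{\det\Sigma}\ge1-\mathrm{Tr}(I-\Sigma)$. Shifting the mean then costs at most $|\mu|$.

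## 3 Algorithms for Quantum Zero-Sum Games

### 3.1 A Local Seminorm

For $\Phi=(\sigma,\tau)\in\mathcal C$ and Hermitian $E$, consider two bilinear forms on complex matrices:
$$\mathsf A_\Phi^E(X,Y)=E(\sigma^{1/4}X\sigma^{1/4},\ \tau^{1/2}Y),\qquad
\mathsf B_\Phi^E(X,Y)=E(\sigma^{1/2}X,\ \tau^{1/4}Y\tau^{1/4}).$$
We identify each form with its matrix in Frobenius-orthonormal bases, and set
$$\|E\|_\Phi=\max\{\|\mathsf A_\Phi^E\|_\infty,\ \|\mathsf B_\Phi^E\|_\infty\}.$$
The quality of a model $M$ at $\Phi$ is measured by $\|U-M\|_\Phi$.

### 3.2 Sketching the Payoff Observable

Fix a sketch size $K$. In eigenbases of $\sigma$ and $\tau$, the entry of $\mathsf A_\Phi^U$ in row $(i,j)$ and column $(k,l)$ is
$$(\sigma_i\sigma_j)^{1/4}\,\tau_k^{1/2}\,\langle jl|U|ik\rangle.$$
Let $\mathsf A_1$ be this matrix after zeroing every row with $\sigma_j>\sqrt K\sigma_i$.

> **Algorithm 1: Sketch$(\Phi)$**
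>
> 1. Apply $\mathsf A_1$ to $K$ independent standard complex Gaussian vectors. Let $R$ be the projector onto the span of the results.
> 2. Compute $\widehat{\mathsf A}=R\mathsf A_1$ by applying $\mathsf A_1^\dagger$ to an orthonormal basis of that span.
> 3. Obtain $\widehat{\mathsf B}$ in the same way, with the players exchanged.
> 4. Return a Hermitian $M$ with $\|M\|_\infty\le1$ that minimizes $\max\{\|\mathsf A_\Phi^M-\widehat{\mathsf A}\|_\infty,\ \|\mathsf B_\Phi^M-\widehat{\mathsf B}\|_\infty\}$.

A product with $\mathsf A_1$ or $\mathsf A_1^\dagger$ is determined by one component of $\mathcal F$ evaluated at a known complex matrix. Such a matrix is a linear combination of four states, so four calls suffice. The products within each of steps 1 and 2 are non-adaptive. A sketch therefore takes $O(\lceil K/B\rceil)$ iterations.

### 3.3 Sketched Matrix Multiplicative Weights Update (SMMWU)

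Let $K_0=\lceil(12e^3)^8\rceil$, and define $K,s,\eta,N$ by
$$K=\max\{K_0,\ B,\ \lceil\epsilon^{-1/4}\rceil\},\qquad e^{-3s}=12K^{-1/8},\qquad \eta=\frac s{80},\qquad N=\Big\lceil\frac{2d}{\eta\epsilon}\Big\rceil.$$
Then $s\ge1$ and $s=\Theta(\log K)=\Theta(\log(B/\epsilon))$.

> **Algorithm 2: SMMWU**
>
> Start with the center $\Phi=(I/2^d,I/2^d)$ and the model $M=\mathrm{Sketch}(\Phi)$. Repeat the following until $N$ steps have been accepted.
>
> 1. Query $\mathcal F(\Phi)$. Find $\Psi$ such that $\Psi=\mathrm{Prox}(\Phi,2\eta G)$, where $G=\mathcal F(\Phi)+\mathcal F_M(\Psi-\Phi)$.
> 2. Query $\mathcal F(\Psi)$ and set $\Phi^+=\mathrm{Prox}(\Phi,\eta\mathcal F(\Psi))$.
> 3. Compute $\mathrm{err}=\langle\mathcal F(\Psi)-G,\ \Phi^+-\Psi\rangle$ and $\Gamma=D(\Psi\|\Phi)+D(\Phi^+\|\Phi)$.
> 4. If $\eta\cdot\mathrm{err}\le\Gamma/4$, *accept*: record $\Psi$ and set $\Phi\leftarrow\Phi^+$. Otherwise set $M\leftarrow\mathrm{Sketch}(\Phi)$.
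>
> Return the average $\overline\Psi$ of the $N$ recorded pairs.

Finding $\Psi$ needs no further calls. With $\Phi=(\sigma,\tau)$, take the saddle point of the known concave-convex function
$$2\eta\,\big[U(\alpha,\tau)+U(\sigma,\beta)+M(\alpha-\sigma,\beta-\tau)\big]-D(\alpha\|\sigma)+D(\beta\|\tau).$$
It exists by the minimax theorem, and it solves the equation in line 1 by the Gibbs variational principle. All iterates are positive definite.

## 4 Convergence Analysis

This section proves Theorem 1. Accepted steps make progress whatever the model is, and a fresh sketch is likely to pass the test at every nearby center.

### 4.1 Accuracy of the Sketch

Call $M=\mathrm{Sketch}(\Phi)$ *good* if $\|U-M\|_{\Phi'}\le e^{-3s}$ for every $\Phi'\in\mathcal C$ with $\mathrm{dist}(\Phi',\Phi)\le K^{-1/2}$.

**Lemma 1 (Sketch Accuracy).** *For every $\Phi$, the sketch is good with probability at least $7/8$.*

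*Proof.* If $X$ is supported on the zeroed rows, then $\sigma^{1/4}X\sigma^{1/4}=X'\sigma^{1/2}$ with $X'_{ij}=(\sigma_i/\sigma_j)^{1/4}X_{ij}$. This matrix has trace norm at most $K^{-1/8}\|X\|_2$. Since $\|\tau^{1/2}Y\|_1\le\|Y\|_2$, inequality (1) gives
$$\|\mathsf A_\Phi^U-\mathsf A_1\|_\infty\le K^{-1/8}.$$
On the remaining rows, $(\sigma_i\sigma_j)^{1/2}\le K^{1/4}\sigma_i$. Hence
$$\|\mathsf A_1\|_2^2\le K^{1/4}\sum_{i,k}\sigma_i\tau_k\sum_{j,l}|\langle jl|U|ik\rangle|^2\le K^{1/4}.$$

Let $z_1,\dots,z_K$ be the vectors computed in step 1, and let $S=\frac1K\sum_iz_iz_i^\dagger$. The complex Gaussian fourth-moment formula gives
$$\mathbb E\|S-\mathsf A_1\mathsf A_1^\dagger\|_2^2=\|\mathsf A_1\|_2^4/K\le K^{-1/2}.$$
Because $(I-R)S=0$, we have $\|(I-R)\mathsf A_1\|_\infty^2\le\|S-\mathsf A_1\mathsf A_1^\dagger\|_2$. By Markov's inequality, $\|(I-R)\mathsf A_1\|_\infty\le2K^{-1/8}$ with probability at least $15/16$.

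The same argument applies to $\mathsf B$. So with probability at least $7/8$, the feasible point $U$ has objective value at most $3K^{-1/8}$ in step 4. The minimizer then satisfies $\|U-M\|_\Phi\le6K^{-1/8}$.

Finally, let $\Phi'=(\sigma',\tau')$ be within distance $\delta=K^{-1/2}$ of $\Phi$. Fact 1 and Hölder's inequality give
$$\|\sigma^{1/4}X\sigma^{1/4}-\sigma'^{1/4}X\sigma'^{1/4}\|_1\le2\delta^{1/4}\|X\|_2,\qquad\|(\tau^{1/2}-\tau'^{1/2})Y\|_1\le\delta^{1/2}\|Y\|_2,$$
and likewise with the players exchanged. Since $\|U-M\|_\infty\le2$, the seminorm changes by at most $6\delta^{1/4}=6K^{-1/8}$. The total is at most $12K^{-1/8}=e^{-3s}$. ∎

### 4.2 Error Decomposition

The following splitting is proved in Appendix A. It does not require the two states to be close.

**Lemma 2 (Three-Part Splitting).** *Let $\alpha,\sigma$ be positive definite states, let $\Delta=D(\alpha\|\sigma)$, and let $s\ge1$. Then $\alpha-\sigma=x_1+x_2+x_3$ for Hermitian matrices such that:*

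1. *$x_1=\sigma^{1/4}X\sigma^{1/4}=\sigma^{1/2}X'$, where $\|X\|_2,\|X'\|_2\le5e^s\sqrt\Delta$;*
2. *$x_2=\sigma^{1/2}Y+Y^\dagger\sigma^{1/2}$, where $\|Y\|_2\le e^s\sqrt\Delta$, and $\|x_2\|_1\le2\sqrt{\Delta/s}$;*
3. *$\|x_3\|_1\le\min\{1,\Delta/s\}$.*

### 4.3 An Upper Bound for the Prediction Error

**Lemma 3 (Global Error Bound).** *Let $\Phi=(\sigma,\tau)$ be positive definite, and let $E$ be Hermitian with $\|E\|_\infty\le2$ and $\|E\|_\Phi\le e^{-3s}$. For all positive definite states $\alpha,\beta$,*
$$|E(\alpha-\sigma,\beta-\tau)|\le\frac{20}s\big(D(\alpha\|\sigma)+D(\beta\|\tau)\big).$$

*Proof.* Split $x=\alpha-\sigma$ and $y=\beta-\tau$ by Lemma 2, and call the two divergences $\Delta$ and $\Delta'$. Then
$$E(x,y)=\big[E(x_3,y)+E(x-x_3,y_3)+E(x_2,y_2)\big]+\big[E(x_1,y_1)+E(x_1,y_2)+E(x_2,y_1)\big].$$
We have $\|y\|_1\le2$ and $\|x-x_3\|_1\le3$. By (1), the first bracket has absolute value at most
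$$\frac{4\Delta+6\Delta'+8\sqrt{\Delta\Delta'}}s\le\frac{10}s(\Delta+\Delta').$$

The seminorm controls the second bracket. The term $E(x_1,y_1)$ is a value of $\mathsf A_\Phi^E$. By (1), $E(x_1,y_2)$ is twice the real part of a value of $\mathsf A_\Phi^E$, and $E(x_2,y_1)$ is twice the real part of a value of $\mathsf B_\Phi^E$. So this bracket has absolute value at most
$$(25+10+10)\,e^{2s}e^{-3s}\sqrt{\Delta\Delta'}\le\frac{10}s(\Delta+\Delta'),$$
where we used $e^{-s}\le1/(es)$. ∎

Now consider a step of SMMWU, with $E=U-M$, $\Psi=(\alpha,\beta)$ and $\Phi^+=(\alpha^+,\beta^+)$. Linearity gives $\mathcal F(\Psi)-G=\mathcal F_E(\Psi-\Phi)$, which is orthogonal to $\Psi-\Phi$. By (2),
$$\mathrm{err}=\langle\mathcal F_E(\Psi-\Phi),\Phi^+-\Phi\rangle=E(\alpha^+-\sigma,\beta-\tau)-E(\alpha-\sigma,\beta^+-\tau).$$
Applying Lemma 3 to both terms and recalling that $\eta=s/80$, we obtain
$$\|U-M\|_\Phi\le e^{-3s}\quad\Longrightarrow\quad\eta\cdot\mathrm{err}\le\Gamma/4.\tag{4}$$

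### 4.4 Average-Iterate Error Upper Bound

Fix $Z\in\mathcal C$ and an accepted step. Use $\langle\mathcal F(\Psi),\Psi\rangle=0$, and apply (3) to both proximal updates:
$$\begin{aligned}
\eta\langle\mathcal F(\Psi),Z\rangle&=\eta\langle\mathcal F(\Psi),Z-\Phi^+\rangle+\eta\langle G,\Phi^+-\Psi\rangle+\eta\cdot\mathrm{err}\\
&=D(Z\|\Phi)-D(Z\|\Phi^+)-\tfrac12\Gamma-\tfrac12D(\Phi^+\|\Psi)+\eta\cdot\mathrm{err}\\
&\le D(Z\|\Phi)-D(Z\|\Phi^+)-\tfrac14\Gamma.
\end{aligned}$$
Rejected steps leave the center unchanged, and $D(Z\|\Phi)\le2d$ initially. Summing over accepted steps and maximizing over $Z$ gives
$$\eta N\cdot\mathcal{DG}(\overline\Psi)+\tfrac14\sum\Gamma\le2d.\tag{5}$$
Thus $\mathcal{DG}(\overline\Psi)\le\epsilon$.

### 4.5 Dependence on Dimension and Batch Size

Inequality (5) also holds for every initial segment of accepted steps, so $\sum\Gamma\le8d$ at all times. By Pinsker's inequality and Cauchy–Schwarz, the center travels a total distance of at most $4\sqrt{Nd}$.

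By (4), a good sketch is followed by an accepted step. It is replaced only after the center has travelled more than $K^{-1/2}$. The number of good sketches is therefore at most
$$J=\min\{N,\ 1+4\sqrt{NdK}\}.$$
Each sketch is good with conditional probability at least $7/8$, so the expected number of sketches is at most $8J/7$. Every step costs two iterations, and every rejection triggers a sketch. The expected number of iterations is thus
$$O\big(N+J\lceil K/B\rceil\big).$$

Since $B\le4^d$, we have $s=O(d/\epsilon)$, and hence $N=O(d/(s\epsilon))$. If $K\in\{K_0,B\}$, the second term is $O(N)$. Otherwise $K=\lceil\epsilon^{-1/4}\rceil$ and $s=O(\log(1/\epsilon))$, and the second term is
$$O\big(K^{3/2}d\,\epsilon^{-1/2}\big)=O\big(d\,\epsilon^{-7/8}\big)=O\big(d/(s\epsilon)\big).$$
This proves Theorem 1. Corollary 1 follows from $\log(B/\epsilon)\ge\gamma d\log2$. ∎

## 5 Lower Bound

This section proves Theorem 2. Set
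$$h=\lfloor10^{-6}/\epsilon\rfloor,\qquad t=2h,\qquad w=4Bt,\qquad k=120(2t+1),\qquad\theta^2=\frac1{8(k+1)}.$$
Let $q$ be the least power of two with $q\ge\max\{q_0,d,w^{100}\}$, where $q_0$ is a sufficiently large absolute constant. Put
$$Q=q^{20},\qquad r=\lfloor d/(22\log_2q)\rfloor.$$
If $C$ is large enough, then $r\ge1$ and $rh=\Omega\big(d/(\epsilon\log(dB/\epsilon))\big)$. We show that $rh$ iterations do not suffice.

### 5.1 Hiding a Key in a Chain of Rotations

Fix public unit vectors $g_1,\dots,g_Q\in\mathbb R^q$ with pairwise inner products at most $1/2$. By Fact 2, random unit vectors have this property with positive probability.

A *chain* consists of a uniform key $c\in[Q]$ and orthogonal $q\times q$ matrices $O_1,\dots,O_k$, called links. Given $c$, the links are drawn from the product Haar measure conditioned on
$$|Oe_1-g_c|\le1/8,\qquad\text{where }O=O_k\cdots O_1.$$
It follows that
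$$\langle g_c-g_b,Oe_1\rangle\ge1/4\qquad\text{for all }b\ne c.\tag{6}$$

A *forward probe* applies every $O_i$ to $4B$ vectors, all chosen in advance and possibly different for each $i$. A *backward probe* does the same with the transposes. Appendix B proves the following.

**Lemma 4 (Hidden Key).** *A randomized procedure that makes $t$ adaptive probes outputs $c$ with probability at most $4q^{-20}$.*

### 5.2 The One-Level Game

Give each player a key register of dimension $Q$ and a work register of dimension $q^2$.

**Lemma 5 (Encoding a Chain).** *Each chain determines an observable $V$ with the following properties.*

1. *$V$ is block diagonal in both keys, changes sign when the players are exchanged, and satisfies $\|V\|_\infty\le5$.*
2. *There is a work state $\psi$ such that Alice, playing key $c$ and $\psi$, earns at least $\theta^2/4$ against every key $b\ne c$ and every work state.*
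3. *$V=\sum_{u,v}H_{uv}f_u\otimes f_v$. The $f_u$ are at most $q^2$ observables that do not depend on the chain, are block diagonal in the key, and have norm at most $1$. The matrix $H$ is real and antisymmetric, with $\|H\|_\infty\le5$. Any $2B$ non-adaptive products with $H$ can be computed from two probes.*

*Proof.* Define $L$ on $(\mathbb R^q)^{k+1}$ by $(Lx)_0=x_0$ and $(Lx)_i=x_i-O_ix_{i-1}$ for $1\le i\le k$. Then $\|L\|_\infty\le2$.

In the work register, single out a basis vector $|0\rangle$ and $2(k+1)q$ further basis vectors $|i\rangle$. For a work state $\rho$, arrange the entries $\langle i|\rho|0\rangle$ into an *amplitude vector* $(x,y)$ with $x,y\in(\mathbb C^q)^{k+1}$. For keys and amplitude vectors $p=(a,x,y)$ and $p'=(b,x',y')$, set
$$\ell(p,p')=\mathrm{Re}\big[\theta\langle g_a,x'_k\rangle+\theta\langle y_0,e_1\rangle-\langle y,Lx'\rangle\big].$$
Let $V$ be the observable that is block diagonal in the keys and has payoff $\ell(p,p')-\ell(p',p)$.

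The quantity $\langle y,Lx'\rangle$ is the expectation of $\sum_{i,i'}L_{ii'}|i,0\rangle\langle0,i'|$, an operator of norm $\|L\|_\infty$. Each of the other two terms of $\ell$ is the expectation of an operator of norm at most $\theta$. Hence $\|V\|_\infty\le2(2+2\theta)\le5$, which proves item 1.

For item 2, put
$$x_i^*=\theta\,O_i\cdots O_1e_1,\qquad y_i^*=\theta\,O_{i+1}^\top\cdots O_k^\top g_c\qquad(0\le i\le k).$$
Then $|(x^*,y^*)|^2=1/4$, so $\psi=(|0\rangle+2|x^*,y^*\rangle)/\sqrt2$ is a unit vector with amplitude vector $(x^*,y^*)$. Moreover,
$$Lx^*=(\theta e_1,0,\dots,0),\qquad L^\top y^*=(0,\dots,0,\theta g_c).$$
For $p^*=(c,x^*,y^*)$, this gives $\ell(p^*,p')=\theta^2\langle g_c,Oe_1\rangle$ and $\ell(p',p^*)=\theta^2\langle g_b,Oe_1\rangle$. Now apply (6).

For item 3, let the $f_u$ be the identity, the $q$ observables $\sum_a(g_a)_u|a\rangle\langle a|$, and the observables for the real and imaginary parts of the amplitudes. Their number is $1+q+4(k+1)q\le q^2$. The coefficient matrix $H'$ of $\ell$ consists of two public blocks of norm $\theta$ and the block $-(L\oplus L)$. So $H=H'-H'^\top$ has norm at most $5$. One product with $H$ applies $L$ to two vectors and $L^\top$ to two vectors, so $2B$ products need one forward and one backward probe. ∎

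### 5.3 The Nested Game

Draw $r$ independent chains, with associated data $c_j,V_j,H_j,\psi_j$, and place them on separate registers. This uses at most $d$ qubits per player; any others are ignored. Let $\Pi_m$ be the projector onto both players' first $m$ keys being $c_{\le m}=(c_1,\dots,c_m)$, with $\Pi_0=I$. Define
$$U_0=\sum_{j=1}^r(\Pi_{j-1}-\Pi_j)V_j.$$
Thus the referee plays the first level at which some player holds a wrong key. The projectors $\Pi_{j-1}-\Pi_j$ are mutually orthogonal and commute with every $V_i$, so $\|U_0\|_\infty\le5$.

Let $\rho^*$ be the state holding all the $c_j$ and $\psi_j$. Let $\pi(\alpha)$ be the probability that measuring the keys of $\alpha$ gives $c_{\le r}$. Measuring the opponent's keys and applying Lemma 5 at the first wrong one shows that
$$U_0(\rho^*,\beta)-U_0(\alpha,\rho^*)\ge\frac{\theta^2}4\big(2-\pi(\alpha)-\pi(\beta)\big).\tag{7}$$

The observable $U_0$ is a sum of $2r$ *layers* $\pm\Pi_mV_j$, where $m\in\{j-1,j\}$ is called the *depth*. For $a\in[Q]^m$, let $P_a$ be the projector onto one player's first $m$ keys being $a$. Put $\varphi_{a,u}=P_af_{j,u}$, where $f_{j,u}$ is $f_u$ acting on level $j$. In terms of the products $\varphi_{a,u}\otimes\varphi_{b,v}$, the layer has coefficient matrix
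$$S=\pm\,e_{c_{\le m}}e_{c_{\le m}}^\top\otimes H_j.$$

Replace each $S$ by $S+\nu G$, where $\nu=q^{-7}$ and the matrices $G$ have independent standard real Gaussian entries. Call the resulting observable $U_0+U_1$. The hard game is
$$U=(U_0+U_1)/6.$$

Since $r\le q$, there are $\exp(O(q\log q))$ Gaussian entries. With probability at least $0.99$, all of them have absolute value at most $q$. The noise in each layer is block diagonal in $(a,b)$, so on this event
$$\|U_1\|_\infty\le2r\cdot\nu\cdot q\cdot q^4\le2/q\le\theta^2/100.\tag{8}$$
In particular, $\|U\|_\infty\le1$ on this event.

### 5.4 Levels Must Be Solved in Order

Consider an algorithm that stops after $rh$ iterations and outputs states $(\alpha,\beta)$ on every transcript. The observables $\varphi_{a,u}$ are public. So a gradient call can be answered from one left and one right product with each layer matrix $S+\nu G$. We grant the algorithm this stronger access.

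**Step 1: Fresh noise.** For fixed chains, this access can be simulated by an oracle that answers a unit vector $x$ with $Sx+\nu z$ or $S^\top x+\nu z$. Here $z$ is a fresh standard Gaussian vector each time.

To see this, process the products in a fixed order and apply Gram–Schmidt separately to the right and left query vectors. Let $P$ and $P'$ be the projectors onto the spans of the earlier right and left queries. Given the past answers, $(I-P')G(I-P)$ is a standard Gaussian matrix between the two complementary subspaces. This follows by induction, since each answer reveals one column or one row of that block.

For a new right query $x\in\ker P$, the vector $P'(S+\nu G)x$ is already known. The remaining component has the law of $(I-P')(Sx+\nu z)$. Left queries are symmetric. The simulation uses $S$ only through the new oracle. Gram–Schmidt uses only the query vectors, so each batch remains non-adaptive.

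**Step 2: Muting deep layers.** Divide the iterations into $r$ phases of length $h$. In the *muted experiment*, during phase $j$, every layer of depth at least $j$ answers with $\nu z$ alone.

Up to the end of phase $j$, the muted answers depend only on chains $1,\dots,j-1$ and on $h$ batches of $2B$ products with $H_j$. By Lemma 5, they can be simulated by sampling the earlier chains and making $t=2h$ probes of chain $j$. By Lemma 4, any guess of $c_j$ made by then is correct with probability at most $4q^{-20}$.

Consider a muted query $x=(x_a)_{a\in[Q]^m}$ in phase $j$, so that $m\ge j$. One way to guess $c_j$ is to sample $a$ with probability $|x_a|^2$ and output $a_j$. Therefore
$$\mathbb E|Sx|^2\le25\,\mathbb E|x_{c_{\le m}}|^2\le100q^{-20},$$
and the same holds for $S^\top$. Guessing $c_r$ by measuring an output state similarly gives
$$\mathbb E[\pi(\alpha)+\pi(\beta)]\le8q^{-20}\quad\text{in the muted experiment.}\tag{9}$$

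**Step 3: Comparing the experiments.** There are at most $4r^2hB\le q^3$ products in total. Consider the joint law of the chains, the algorithm's randomness and the answers. By the chain rule, the relative entropy of the muted law with respect to the unmuted one is
$$\sum_{\text{muted queries}}\frac{\mathbb E|Sx|^2}{2\nu^2}\le q^3\cdot50q^{-6}=50q^{-3},$$
with $S^\top$ in place of $S$ for left queries. The expectations are taken in the muted experiment.

Combine this with Pinsker's inequality and (9). In the original experiment, with probability at least $0.9$, both (8) and $\pi(\alpha)+\pi(\beta)\le1$ hold. In that case $U$ is a valid game. Using (7) and $k+1\le601h$,
$$\mathcal{DG}(\alpha,\beta)\ge\frac16\Big(\frac{\theta^2}4-\frac{2\theta^2}{100}\Big)>\frac{\theta^2}{30}>\frac{10^{-6}}h\ge\epsilon.$$
If the algorithm succeeded with probability $2/3$ on every valid game, this event would have probability at most $1/3$. This contradiction proves Theorem 2. ∎

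## 6 Discussion

Random sketches reduce the $O(d/\epsilon)$ iteration bound of [2] by a factor of order $\log(B/\epsilon)$. In the range of Theorem 2, and once $B/\epsilon$ is polynomial in $d$, no algorithm with gradient access does better. Several questions remain.

1. **Small Batches at Coarse Accuracy.** Conjecture 1 is open. Our proof loses there because it controls all levels at once, which forces $q\ge d$.
2. **Arithmetic Cost.** SMMWU solves a convex program for each sketch and a regularized model game for each step. It would be useful to reach the same rate with explicit updates.
3. **Very Large Batches.** Theorem 2 requires $B\le\epsilon e^{d/C}$, while $4^d$ calls reveal the game in one iteration. We have not determined the complexity between these scales.
4. **Noisy Feedback.** Gradients estimated from measurements are inexact, and the precision that the sketch needs has not been analyzed.

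## A Convergence Analysis Proofs

*Proof of Lemma 2.* Write $a=\alpha^{1/2}=\sum_ia_iR_i$ and $b=\sigma^{1/2}=\sum_jb_jP_j$, with rank-one spectral projectors. The matrices $P_jR_i$ are Frobenius-orthogonal and sum to $I$. Their squared norms are $c_{ij}=\mathrm{Tr}[P_jR_i]$. Expanding in both eigenbases, as in [20], gives
$$\Delta=\sum_{i,j}c_{ij}\phi_{ij},\qquad\phi_{ij}=2a_i^2t_{ij}-a_i^2+b_j^2,\qquad t_{ij}=\log(a_i/b_j).$$
From $\log z\ge1-1/z$ and $s\ge1$, we get
$$\phi_{ij}\ge(a_i-b_j)^2\ \text{ always},\qquad\phi_{ij}\ge s\,a_i^2\ \text{ if }t_{ij}>s.\tag{10}$$
In particular, $\|a-b\|_2\le\sqrt\Delta$.

Define
$$T=\sum_{i,j}\chi(t_{ij})P_jR_i,\qquad\chi(t)=e^{s-|t-s|}.$$
Then $0\le\chi(t)\le\min\{e^t,e^s\}$, and $\chi(t)=e^t$ for $t\le s$. The characteristic function of the Cauchy distribution gives
$$T=e^s\int_{\mathbb R}e^{-\mathrm i\omega s}\,b^{-\mathrm i\omega}a^{\mathrm i\omega}\,\frac{d\omega}{\pi(1+\omega^2)}.$$
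This is $e^s$ times an average of unitaries, so $\|T\|_\infty\le e^s$.

Put $f=a-bT$. The coefficient of $P_jR_i$ lies in $[0,a_i]$ both for $bT$ and for $f$. For $f$, it vanishes unless $t_{ij}>s$. By (10),
$$\|bT\|_2\le1,\qquad\|f\|_2^2\le\min\{1,\Delta/s\}.\tag{11}$$
Expanding $\alpha=(bT+f)(bT+f)^\dagger$ and setting $W=TT^\dagger-I$ gives
$$\alpha-\sigma=\underbrace{bWb}_{x_1}+\underbrace{bTf^\dagger+fT^\dagger b}_{x_2}+\underbrace{ff^\dagger}_{x_3}.$$
Items 2 and 3 follow from (11), with $Y=Tf^\dagger$.

For item 1, first note that
$$\|b(T-I)\|_2\le\|f\|_2+\|a-b\|_2\le2\sqrt\Delta.$$
Next, the coefficient of $P_jR_i$ in $(T-I)a$ is $(\chi(t_{ij})-1)a_i$. Its absolute value is at most $e^s|a_i-b_j|$ if $t_{ij}\le s$, and at most $e^sa_i$ otherwise. By (10), $\|(T-I)a\|_2\le e^s\sqrt\Delta$. Hence
$$\|(T-I)b\|_2\le\|(T-I)a\|_2+\|T-I\|_\infty\|a-b\|_2\le3e^s\sqrt\Delta.$$
Since $W=T(T-I)^\dagger+(T-I)$, these bounds give $\|Wb\|_2\le5e^s\sqrt\Delta$. Take $X'=Wb$ and $X=b^{1/2}Wb^{1/2}$, and note that $\|X\|_2^2=\mathrm{Tr}[WbWb]\le\|Wb\|_2^2$. ∎

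## B Lower Bound Proofs

*Proof of Lemma 4.* Fix the procedure's randomness. Let $\mathbb P$ be the law under which the links are independent Haar matrices, with no conditioning. For a unit vector $g$, let $\mathcal E_g$ be the event $|Oe_1-g|\le1/8$.

We show that conditioning on $\mathcal E_g$ changes the law of the transcript by at most $3q^{-20}$ in total variation. Averaging over $g=g_c$ then bounds the success probability by $1/Q+3q^{-20}=4q^{-20}$. We work under $\mathbb P$ and use $t\le w\le q^{0.01}$ throughout.

We may assume that each probe submits, for each link, exactly $4B$ orthonormal vectors orthogonal to the subspace on which the answer is already known. The transcript is then described by matrices $X_i,Y_i$ with orthonormal columns such that $O_iX_i=Y_i$. At the end they have $w$ columns. By invariance of Haar measure and induction on the probes, the links are conditionally independent given the transcript, and each is uniform subject to its equation. Put $W_i=Y_iX_i^\top$.

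**Step 1: Long products of the known parts are small.** A forward probe replaces $W_i$ by $W_i'=W_i+y_ix_i^\top$, where $x_i$ holds the new queries and $y_i$ the answers. Each column of $y_i$ is uniform on the unit sphere of a subspace of dimension at least $q-w$. The enlarged matrix $X'_{i+1}$ is fixed before these answers are drawn.

By Fact 2, every entry of $X_{i+1}'^\top y_i$ has absolute value at most $q^{-0.49}$, except with probability $\exp(-\Omega(q^{0.02}))$. In that case
$$\|W'_{i+1}y_i\|_\infty\le wq^{-0.49}\le q^{-0.48}.$$
Backward probes satisfy the transposed statement. Call the transcript *regular* if these bounds hold for every link and probe. By a union bound, this fails with probability at most $q^{-20}$.

We claim that on a regular transcript, after $n$ probes, every product of $n+1$ consecutive $W_i$ has norm at most $n^2q^{-0.48}$. For $n=0$ this holds because $W_i=0$.

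For the inductive step, suppose the next probe is forward, and take a product of $n+2$ consecutive $W_i'$. Starting from the right, replace $W'_i$ by $W_i$ in every factor but the leftmost. Each replacement changes the product by at most $q^{-0.48}$, because its left neighbor is still $W'_{i+1}$. The norm is thus at most $(n^2+n+1)q^{-0.48}\le(n+1)^2q^{-0.48}$. For a backward probe, transpose the argument.

Now fix a regular final transcript and put $C_i=X_{i+1}^\top Y_i$. Since $W_{i+t}\cdots W_i=Y_{i+t}C_{i+t-1}\cdots C_iX_i^\top$, the claim gives
$$\|C_{i+t-1}\cdots C_i\|_\infty\le t^2q^{-0.48}\le q^{-0.46}.\tag{12}$$

**Step 2: A block of links forgets its input.** Given the transcript, $v_i=O_iv_{i-1}$ is a Markov chain on the unit sphere that preserves the uniform law. Take any $2t+1$ consecutive links, renumber them from $1$, and fix $v_0$. With $z_i=X_i^\top v_{i-1}$ and $p=q-w$,
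$$v_i=Y_iz_i+\sqrt{1-|z_i|^2}\,\xi_i,\qquad z_{i+1}=C_iz_i+\sqrt{1-|z_i|^2}\,X_{i+1}^\top\xi_i.\tag{13}$$
Here the $\xi_i$ are independent, and $\xi_i$ is uniform on the unit sphere of the $p$-dimensional space $\ker Y_i^\top$.

The noise terms in the recursion for $z_i$ have conditional mean zero and second moment at most $w/p$. By (12),
$$\mathbb E|z_i|^2\le q^{-0.92}+2tw/p\le2q^{-0.92}\qquad(t+1\le i\le2t+1).$$

For $t+1\le i\le2t$, replace $\sqrt{1-|z_i|^2}\,\xi_i$ in that recursion by a Gaussian vector with covariance $(I-Y_iY_i^\top)/p$. Only a projection of dimension at most $w$ matters. By Facts 2 and 3, each transition changes by at most $O(w/p)+w|z_i|^2$ in total variation. Summing expectations along the original chain, the law of $z_{2t+1}$ changes by $O(q^{-0.9})$.

In the modified recursion, step $i$ adds noise of covariance $(I-C_iC_i^\top)/p$. These covariances telescope. With $\bar C=C_{2t}\cdots C_{t+1}$, the conditional law of $z_{2t+1}$ given $z_{t+1}$ is
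$$\mathcal N\big(\bar Cz_{t+1},\ (I-\bar C\bar C^\top)/p\big).$$
By Fact 3 and (12), its expected total variation distance from $\mathcal N(0,I/p)$ is at most
$$\sqrt p\,q^{-0.46}\,\mathbb E|z_{t+1}|+wq^{-0.92}=O(q^{-0.42}).$$
By (13), $v_{2t+1}$ is obtained from $z_{2t+1}$ by a transition that does not depend on $v_0$. So for large $q$, any two starting points give laws of $v_{2t+1}$ within total variation distance $q^{-1/3}$.

**Step 3: Joining the two halves.** Each half of the chain consists of $60$ such blocks, and total variation contraction coefficients multiply. Step 2 applies equally to the transposed links in reverse order. Given a regular transcript, the vectors
$$v=O_{k/2}\cdots O_1e_1,\qquad v'=O_{k/2+1}^\top\cdots O_k^\top g$$
are therefore independent, and each is within $q^{-20}$ of the uniform law $\mu$. Their laws thus dominate $f\,d\mu$ and $f'\,d\mu$ for some functions $0\le f,f'\le1$ with integrals at least $1-q^{-20}$.

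The event $\mathcal E_g$ is exactly $|v-v'|\le1/8$, and every spherical cap of this radius has measure $\mathbb P(\mathcal E_g)$. Using $f(v)f'(v')\ge f(v)+f'(v')-1$, we get
$$\mathbb P(\mathcal E_g\mid\text{transcript})\ge\iint_{|v-v'|\le1/8}\big(f(v)+f'(v')-1\big)\,d\mu\,d\mu\ge(1-2q^{-20})\,\mathbb P(\mathcal E_g).$$

By Bayes' rule, the conditioned law of the transcript has density at least $1-2q^{-20}$ with respect to the unconditioned law on regular transcripts. These have unconditioned probability at least $1-q^{-20}$. The two laws are therefore within total variation distance $3q^{-20}$. ∎
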